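# Uniform laws of large numbers without mixing: definable classes and logistic maximum likelihood on stationary reversible chains

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let covariates in $\mathbb R^d$ be a function of a stationary reversible Markov chain about which nothing else is known. We prove two uniform laws of large numbers for every semialgebraic, or more generally o-minimally definable, family of sets. The bounds depend on the family alone. First, the empirical distribution is polynomially close to the average of the predictive distributions along the path. Second, the logarithmically weighted empirical distributions of the past and of the future differ by $O(1/\sqrt{\log n})$, which is optimal for half-lines. Both laws can fail for general Vapnik–Chervonenkis classes and for nonreversible chains. We deduce that, in correctly specified binary regression with conditionally independent labels, every maximum-likelihood estimator is consistent in the two corresponding senses, uniformly in the chain, the parameter and the link.**

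***Index Terms*—Uniform consistency, logistic classifier, reversible Markov chains, Glivenko–Cantelli theorem.**

## I. Introduction

Let $E=\mathbb R^d$ and let the link $\phi$ be an increasing homeomorphism of $[-\infty,\infty]$ onto $[0,1]$. Write $P(E)$ for the set of functions $x\mapsto\phi(\theta x)$, $\theta\in E'$, and $\bar P(E)$ for the set of their pointwise sequential limits. Given a sample $(X_1,Y_1),\dots,(X_n,Y_n)$ with binary labels, a *maximum-likelihood estimator* $\hat p$ is any measurably chosen maximizer over $\bar P(E)$ of

$$\prod_{t=1}^n p(X_t)^{Y_t}\,(1-p(X_t))^{1-Y_t}.$$

It induces the classifiers $1_{\{\hat p>u\}}$, whose excess cost at $x$ is at most $|\hat p(x)-p_0(x)|$ when $p_0$ is the true conditional probability.

Kazakeviciute and Olivo [15] proved that, for independent observations, $\hat p$ tends to $p_0$ in $\mathcal L^1(\mu)$ uniformly in $p_0$, under a condition on the law $\mu$ of the covariates. They asked whether that condition is needed. Their aim was a sufficient sample size that does not depend on the unknown distribution. For independent data this follows from empirical process theory [19] (see also [7]), and we claim no novelty in that case. For dependent data the difficulty returns, because the usual bounds involve an unknown mixing time.

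We remove both the condition on $\mu$ and independence, without assuming mixing. Throughout, $(Z_t)_{t\in\mathbb Z}$ is a stationary reversible Markov chain on a standard Borel space, and $X_t=\xi(Z_t)$ for a Borel map $\xi$. The chain need not be observed or ergodic. This covers independent and exchangeable samples, as well as Metropolis–Hastings chains and random walks on networks in equilibrium.

A chain that never moves reveals a single point, so the error cannot be measured under $\mu$. We use two substitutes. One is the error on the actual future $X_{n+1},X_{n+2},\dots$. The other is the error under the random measure

$$\mu_{n,k}=\frac1n\sum_{t=1}^n\mathsf P(X_{t+k}\in\cdot\mid Z_t).$$

It is obtained by restarting the chain from a random point of the training path and running $k$ fresh steps. When the $Z_t$ are independent, both expected errors equal that of [15]. Put $h_n=\sum_{k=1}^n1/k$.

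**Theorem 1.** *Let $p_0\in\bar P(E)$ and, given the whole chain, let the $Y_t$ be independent with $\mathsf P(Y_t=1\mid Z)=p_0(X_t)$. Let $n\ge2$.*

*(a) There are $C,c>0$, depending only on $d$, such that every maximum-likelihood estimator satisfies*

$$\mathsf E\int|\hat p-p_0|\,\mathrm d\mu_{n,k}\le C(k/n)^c,\qquad 1\le k\le n.$$

*(b) For each $\epsilon>0$ there is $C$, depending only on $d$ and $\epsilon$, such that every maximum-likelihood estimator satisfies*

$$\frac1{h_n}\sum_{k=1}^n\frac1k\,\mathsf E|\hat p(X_{n+k})-p_0(X_{n+k})|\le C(\log n)^{\epsilon-1}.$$

*(c) If $d\ge4$, there are a function $p_0$ and a maximum-likelihood estimator with the following property. For each $m\ge1$, some chain gives $\mathsf E|\hat p(X_{n+k})-p_0(X_{n+k})|\ge3/64$ for all $m\le k\le2m$.*

Thus, for a statement covering all maximizers, the exponent $-1$ in (b) cannot be improved, and averaging over many time scales is necessary.

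Theorem 1 rests on two general laws. Fix an o-minimal expansion of the real field [20]. A family $\mathcal F=\{F_a\mid a\in\mathbb R^l\}$ of subsets of $\mathbb R^d$ is *definable* if $\{(x,a)\mid x\in F_a\}$ is. For Theorem 1 one may read "semialgebraic" for "definable". By [21], the notion also covers the level sets of a neural network of fixed architecture with logistic or piecewise polynomial activations and unrestricted weights. Denote

$$\|\sigma\|_{\mathcal F}=\sup_{F\in\mathcal F}|\sigma(F)|,\qquad \mu_n=\frac1n\sum_{t=1}^n\delta_{X_t},\qquad W^\pm=\sum_{k=1}^n\frac1k\,\delta_{X_{\pm k}}.$$

**Theorem 2.** *For every definable family $\mathcal F$ there are $C,c>0$ such that, for all stationary reversible chains and all $1\le k\le n$,*

$$\mathsf E\|\mu_n-\mu_{n,k}\|_{\mathcal F}\le C(k/n)^c.$$

**Theorem 3.** *For every definable family $\mathcal F$, every $q\ge1$ and every $\epsilon>0$ there is $C$ such that, for all stationary reversible chains and all $n\ge2$,*

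$$\big(\mathsf E\|W^+-W^-\|_{\mathcal F}^q\big)^{1/q}\le C\sqrt{\log n},\tag{1}$$

$$\mathsf E\sup_{F\in\mathcal F}\big(W^+(F)-3W^-(F)\big)\le C(\log n)^\epsilon.\tag{2}$$

*For the half-lines in $\mathbb R$ and each $n\ge2$, some chain gives $\mathsf E\|W^+-W^-\|_{\mathcal F}\ge c\sqrt{\log n}$, with an absolute $c>0$.*

The measures $W^\pm$ have mass $h_n\sim\log n$. So (1) says that any reversible path predicts its own future as accurately as about $\log n$ independent observations would. By integration over level sets, both theorems extend to definable families of $[0,1]$-valued losses. They therefore bound the generalization error of any training algorithm.

Earlier laws for dependent data take three main forms. Bounds such as [22] and [11] use mixing coefficients or a spectral gap. Adams and Nobel [1] treat all Vapnik–Chervonenkis (VC) classes and all stationary ergodic processes, but without uniformity in the process. Rakhlin, Sridharan and Tewari [18] center at predictive distributions, as in Theorem 2, and obtain uniformity over all processes. This requires a finite sequential dimension, which even half-lines lack.

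Closest in spirit is the work of Aldous and Vazirani [2]. They bound the mistakes of a monotone sequence of hypotheses along a reversible chain, in terms of the stationary probability of the initial state. Han, Jana and Wu [13] predict finite-state chains without a spectral gap. We know of no earlier uniform law for half-spaces that is also uniform over all reversible chains.

Section II constructs brackets for definable families. Section III contains the main new argument: an almost harmonic family of measures is almost invariant on definable sets. Theorems 2 and 3 are proved in Section IV, and Theorem 1 in Section V. Section VI examines the assumptions.

Constants $C>0$ and $c\in(0,1)$ may change from line to line. They depend only on the family and, where these appear, on $q$, $\gamma$ and $\epsilon$. The norm $\|\sigma\|$ without a subscript is the supremum over all Borel sets.

## II. Properties of definable families

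We use the following facts from [20]. Definable sets are Borel and are preserved by first-order constructions. In a definable family of subsets of $\mathbb R$, the number of boundary points is bounded. Every definable family has finite VC dimension. Suprema over such families are universally measurable.

The two lemmas of this section are essentially known. See [8], [4], [9] for decompositions and [5] for brackets of half-spaces. We prove the forms that we need.

**Lemma 1.** *Let finitely many definable families in $\mathbb R^d$ be indexed by $a\in\mathbb R^l$. There are $r$ and finitely many definable families $(D^i_{a_1,\dots,a_r})$ with the following property. For each finite nonempty $I\subset\mathbb R^l$, some of the sets $D^i_{a_1,\dots,a_r}$ with $a_1,\dots,a_r\in I$ partition $\mathbb R^d$, and each given set with index in $I$ is a union of pieces. In particular, there are at most $C|I|^r$ pieces.*

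*Proof:* We use induction on $d$, the case $d=0$ being trivial. Write $x=(x',y)\in\mathbb R^{d-1}\times\mathbb R$. For a given set $F_a$, let $g_{a,1}(x')<g_{a,2}(x')<\dots$ be the boundary points of the fibre $F_a(x')=\{y\mid(x',y)\in F_a\}$. Their number is at most some $K$. Put $g_{a,0}=-\infty$, and let the remaining $g_{a,i}$ with $i\le K+1$ equal $+\infty$. The conditions

$$g_{a,i}(x')<g_{\tilde a,j}(x'),\qquad g_{a,i}(x')\in F_a(x'),\qquad (g_{a,i}(x'),g_{a,i+1}(x'))\subset F_a(x'),$$

taken over all the given families, define finitely many definable families in $\mathbb R^{d-1}$, indexed by pairs $(a,\tilde a)$. Partition $\mathbb R^{d-1}$ by the induction hypothesis, applied to $I^2$.

Over each piece, the order of all the functions $g_{a,i}$ is constant. Their finite graphs, and the bands between consecutive ones, give the required partition. Each is determined by the piece below it, two further elements of $I$, and a label from a fixed finite set. ■

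**Lemma 2.** *For a definable family $\mathcal F$ there are $r$ and finitely many pairs of definable families $(A^i_{x_1,\dots,x_r},B^i_{x_1,\dots,x_r})$, indexed by points of $\mathbb R^d$, with the following properties. Given $m$ points, call a pair $(A,B)$ indexed by these points a* bracket *if $B\setminus A$ contains none of the $m$ points. Then:*

1) *every $A$ is an intersection of members of $\mathcal F$;*
2) *every $F\in\mathcal F$ satisfies $A\subset F\subset B$ for some bracket;*
3) *if the points are drawn independently from a probability $\nu$, then $\mathsf E\max\nu(B\setminus A)\le C/\sqrt m$, the maximum being over the brackets.*

*Proof:* Apply Lemma 1 to the sets $\{a\mid x\in F_a\}$, indexed by $x$. For each resulting set $D$ put $A=\bigcap_{a\in D}F_a$ and $B=\bigcup_{a\in D}F_a$. If $D$ is a piece of the partition, then $B\setminus A$ misses the points. This gives 1) and 2).

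The sets $B\setminus A$ form a VC class. Hence the expected uniform deviation of the empirical measure from $\nu$ on them is at most $C/\sqrt m$ [10, Ch. 3–4]. This gives 3). ■

Consequently, for every $\nu$ and $\eta\in(0,1]$ there are at most $C\eta^{-C}$ brackets that cover $\mathcal F$ and have $\nu(B\setminus A)\le\eta$. We call them *$\eta$-brackets for $\nu$*. We call $A$ and $B$ the *ends*, and $A$ the *inner end*.

If $\nu$ depends measurably on a state $z$, the requirement on the $m$ points is a Borel condition on $z$ and the points. The brackets can then be chosen universally measurably in $z$ [16, Theorem 18.1], and we always choose them so.

Finally, for any two probabilities and any covering system of brackets,

$$\|\nu-\tilde\nu\|_{\mathcal F}\le\max\nu(B\setminus A)+\max_G|\nu(G)-\tilde\nu(G)|,\tag{3}$$

where $G$ runs over the ends. Only the widths under $\nu$ enter this bound.

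## III. Properties of almost harmonic kernels

Let $z\mapsto\nu_z$ be a probability kernel from the state space to $\mathbb R^d$. For $\delta\in(0,1]$, call it *$\delta$-harmonic* if

$$\mathsf E\big\|\nu_{Z_0}-\mathsf E(\nu_{Z_1}\mid Z_0)\big\|\le\delta.$$

By telescoping, the same quantity with $Z_u$ in place of $Z_1$ is at most $u\delta$. Denote $\Delta=\nu_{Z_1}-\nu_{Z_0}$. We first bound $\Delta$ on a set chosen far away along the chain.

**Lemma 3.** *Let $\nu$ be $\delta$-harmonic and let $G(z)$ be a measurably chosen set. Given $Z_0$, let $V$ be independent of $Z_1$, with law $L^{-1}\sum_{u=1}^L\mathsf P(Z_u\in\cdot\mid Z_0)$. Then*

$$\mathsf E|\Delta(G(V))|\le\sqrt{1/L+2\delta}.$$

*Proof:* Let $U$ be uniform on $\{1,\dots,L\}$ and independent of the chain. By reversibility and stationarity, $(V,Z_0,Z_1)$ has the law of $(Z_0,Z_U,Z_{U+1})$. Put $v_u=\nu_{Z_u}(G(Z_0))\in[0,1]$. The Markov property gives

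$$\mathsf E(v_{u+1}-v_u)^2=\mathsf Ev_{u+1}^2-\mathsf Ev_u^2-2\mathsf E\,v_u(v_{u+1}-v_u)\le\mathsf Ev_{u+1}^2-\mathsf Ev_u^2+2\delta.$$

Average over $u$ and apply the Cauchy–Schwarz inequality. ■

The next lemma allows the set to be chosen with knowledge of $Z_0$ and $Z_1$. The proof rebuilds such a set from pieces chosen far away.

**Lemma 4.** *For every definable family $\mathcal F$ in $\mathbb R^d$ there are $C,c>0$ such that, for every stationary reversible chain and every $\delta$-harmonic kernel,*

$$\mathsf E\|\nu_{Z_1}-\nu_{Z_0}\|_{\mathcal F}\le C\delta^c.$$

*Proof:* We use induction on $d$. For $d=0$ we have $\Delta=0$.

*Step 1.* It suffices to prove, for every definable family and every measurably chosen member $F=F(Z_0)$, that

$$\mathsf E|\Delta(F)|\le C\delta^c.\tag{4}$$

Indeed, apply (4) to the ends of the $\eta$-brackets for $\nu_{Z_0}$. Then (3) gives $\mathsf E\|\Delta\|_{\mathcal F}\le\eta+C\eta^{-C}\delta^c$, and we take $\eta$ to be a small power of $\delta$.

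Call a set *lower* if, together with $(x',y)$, it contains all $(x',\tilde y)$ with $\tilde y<y$. A member of a definable family is a disjoint union of boundedly many graphs and bands, as in Lemma 1. Each of these is a difference of two nested lower sets from a fixed definable family. Hence, in proving (4), we may suppose that $\mathcal F$ consists of lower sets. The inner ends of its brackets are then lower as well, so their fibres over any $x'$ are totally ordered by inclusion.

*Step 2.* Fix $\eta\in(0,1]$ and integers $m\ge1$ and $1\le L\le1/\delta$. Given $Z_0$, let $V_0,\dots,V_m$ be independent copies of the state $V$ of Lemma 3, independent also of $Z_1$. Let $A_i$ be the inner end of the first $\eta$-bracket for $\nu_{V_i}$ that encloses $F$. Thus

$$A_i\subset F,\qquad\nu_{V_i}(F\setminus A_i)\le\eta.$$

Apply Lemma 1 to the sets $\{x'\mid A_i(x')\subset A_j(x')\}$. We get a partition of $\mathbb R^{d-1}$ into at most $N=Cm^C$ pieces, on each of which the order of the $m+1$ fibres is constant.

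All possible pieces belong to one definable family, which does not depend on $m$. Let $\mathcal D$ consist of this family and all possible inner ends of its brackets. Write $\nu'_z$ for the image of $\nu_z$ in $\mathbb R^{d-1}$. For $u\le L$, this kernel is $L\delta$-harmonic for the reversible chain $(Z_{ut})_t$. By the induction hypothesis,

$$\mathsf E\|\nu'_{V_i}-\nu'_{Z_0}\|_{\mathcal D}\le\beta,\qquad\beta=C(L\delta)^c\ge L\delta.\tag{5}$$

We show that $A_*=A_1\cup\dots\cup A_m$ nearly fills $F$. Let $Q_i$ be the set of those $x'$ over which the fibre of $A_i$ is strictly larger than the other $m$ fibres. The sets $Q_0,\dots,Q_m$ are disjoint, and they are exchangeable given $Z_0$. Therefore $\mathsf E\nu'_{Z_0}(Q_0)\le1/m$. Since $Q_0$ is a union of pieces, (5) gives $\mathsf E\nu'_{V_0}(Q_0)\le1/m+N\beta$.

Now $A_0\setminus A_*\subset Q_0\times\mathbb R$, and $V_0$ is independent of $A_*$ given $Z_0$. Hence

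$$\mathsf E\nu_{Z_0}(F\setminus A_*)\le L\delta+\mathsf E\nu_{V_0}(F\setminus A_*)\le L\delta+\eta+\frac1m+N\beta.\tag{6}$$

*Step 3.* For each piece $D$, choose $i(D)\in\{1,\dots,m\}$ such that $A_*$ coincides with $A_{i(D)}$ over $D$. Let $D^-\subset D$ be the inner end of an $\eta$-bracket for $\nu'_{V_{i(D)}}$ that encloses $D$. Put

$$F^-=\bigcup_D A_{i(D)}\cap(D^-\times\mathbb R)\subset A_*.\tag{7}$$

For every piece,

$$\nu'_{Z_0}(D\setminus D^-)\le\eta+2\sum_{i=1}^m\|\nu'_{V_i}-\nu'_{Z_0}\|_{\mathcal D}.$$

Together with (5) and (6), this yields

$$\mathsf E\nu_{Z_0}(F\setminus F^-)\le\frac1m+2N\eta+4Nm\beta.$$

Since $Z_1$ is independent of $F^-$ given $Z_0$, the same bound plus $\delta$ holds for $\mathsf E\nu_{Z_1}(F\setminus F^-)$.

*Step 4.* For a state $z$, list all sets $A\cap(D^-\times\mathbb R)$, where $A$ and $D^-$ are inner ends of the chosen $\eta$-brackets for $\nu_z$ and $\nu'_z$. Call them $G_j(z)$, $j\le C\eta^{-C}$, padding the list with empty sets. The union (7) is disjoint, and each of its terms is some $G_j(V_i)$. By Lemma 3,

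$$\mathsf E|\Delta(F^-)|\le\sum_{i=1}^m\sum_j\mathsf E|\Delta(G_j(V_i))|\le Cm\eta^{-C}\sqrt{1/L+2\delta}.$$

Combining this with Step 3, we get

$$\mathsf E|\Delta(F)|\le C\Big(\frac1m+m^C\eta+m^C(L\delta)^c+m\eta^{-C}\sqrt{1/L+2\delta}\Big).$$

Take $L=\lfloor\delta^{-1/2}\rfloor$ and $\eta=m^{-C-1}$. With new constants, the bound becomes $C/m+Cm^C\delta^c$. Taking $m$ to be a small power of $1/\delta$, rounded up, proves (4). ■

## IV. Uniform laws of large numbers

*Proof of Theorem 2:* Split $\{1,\dots,n\}$ into residue classes modulo $k$. Each has at least $n/(2k)$ elements, and $(Z_{kt})_t$ is reversible. So it is enough to treat $k=1$. Put

$$\sigma_t=\delta_{X_t}-\mathsf P(X_t\in\cdot\mid Z_{t-1}),\qquad\sigma=\frac1n\sum_{t=1}^n\sigma_t.$$

The measure $\sigma$ differs from $\mu_n-\mu_{n,1}$ by at most $1/n$ in norm.

Draw times $\tau_1,\tau_2,\dots$ uniformly from $\{1,\dots,n\}$, independently of each other and of the chain. Given the chain, $X_{\tau_1},\dots,X_{\tau_m}$ is an independent sample from $\mu_n$. Lemma 2 and (3) give

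$$\mathsf E\|\sigma\|_{\mathcal F}\le Cm^{-1/2}+Cm^r\max_G\mathsf E|\sigma(G)|.\tag{8}$$

Here $G=G(X_{\tau_1},\dots,X_{\tau_r})$ runs over finitely many definable families. They are those of Lemma 2, possibly with some arguments repeated and others ignored.

Fix one of them, and fix $s<t<n$. We bound $\mathsf E\,\sigma_s(G)\sigma_t(G)$. The event that one of $\tau_1,\dots,\tau_r$ equals $t$ contributes at most $r/n$. Off this event, condition on which of these times are less than $t$, and on their values. The other times are then independent and uniform on $\{t+1,\dots,n\}$. Let $\mathbf X$ be the vector of covariates at those later times, and write $G=G(\mathbf X)$.

Given $(Z_u)_{u\le t}$, the vector $\mathbf X$ has law $\nu_{Z_t}$ for a certain kernel $\nu$. Shifting the later times by one changes their joint law by at most $r/(n-t)$. Thus $\nu$ is $\min(1,r/(n-t))$-harmonic. Also,

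$$\sigma_s(G(\mathbf x))\,\sigma_t(G(\mathbf x))=\iint1\{x,\tilde x\in G(\mathbf x)\}\,\sigma_s(\mathrm dx)\,\sigma_t(\mathrm d\tilde x).$$

As $x$, $\tilde x$ and the earlier arguments of $G$ vary, the sets $\{\mathbf x\mid x,\tilde x\in G(\mathbf x)\}$ form a definable family $\mathcal H$. By Lemma 4, replacing $\nu_{Z_t}$ with $\nu_{Z_{t-1}}$ changes the expectation by at most

$$4\,\mathsf E\|\nu_{Z_t}-\nu_{Z_{t-1}}\|_{\mathcal H}\le C(n-t)^{-c}.$$

After the replacement the expectation is zero, because $\sigma_t$ has conditional mean zero on every set determined by $(Z_u)_{u<t}$.

Summing over $s$ and $t$, and bounding the $O(n)$ remaining terms by $1$, we obtain $\mathsf E\sigma(G)^2\le Cn^{-c}$. Now take $m$ in (8) to be a small power of $n$. ■

For Theorem 3, put $\Lambda=\mathsf E(W^+\mid Z_0)$ and $\Gamma^\pm=W^\pm-\Lambda$. By reversibility, $(Z_0,\Gamma^+)$ and $(Z_0,\Gamma^-)$ have the same law. Let $b=\lfloor\log_2n\rfloor+1$, so that $\Lambda$ has mass at most $b$.

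As in proofs of the almost sure central limit theorem [17], we show that distant time scales are almost uncorrelated. We use two inequalities from [6], valid for $q\ge2$:

$$\Big\|\sum_s\zeta_s\Big\|_q\le C_q\Big\|\sum_s\zeta_s^2\Big\|_{q/2}^{1/2},\qquad\Big\|\sum_s\mathsf E(\omega_s\mid\mathcal G_s)\Big\|_{q/2}\le C_q\Big\|\sum_s\omega_s\Big\|_{q/2}.\tag{9}$$

Here the $\zeta_s$ are martingale differences, the $\omega_s$ are nonnegative, and $(\mathcal G_s)$ is a filtration.

**Lemma 5.** *Let $q\ge2$, $0<\gamma\le1/2$ and $1\le w\le b$. Let $A=A(Z_0)$ be chosen from a definable family $\mathcal F$, with $\Lambda(A)\le w$ almost surely. Then*

$$\|\Gamma^+(A)\|_q\le C\sqrt w\,(b/w)^\gamma.$$

*Proof:* For $0\le s<b$, let $W_s$ be the part of $W^+$ with $2^s\le k<2^{s+1}$. Its mass is a constant not exceeding $1$. Put $\nu_z=\mathsf E(W_s\mid Z_0=z)$.

The positive increments of the sequence of weights of $W_s$ sum to $2^{-s}$. Hence, for $1\le t\le2^s$,

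$$\big\|\mathsf E(W_s\mid Z_0,\dots,Z_t)-\nu_{Z_t}\big\|\le t2^{-s}.$$

Conditioning on $Z_0$ shows that $\nu$, completed to a probability by a fixed atom, is $t2^{-s}$-harmonic for the chain $(Z_{tu})_u$. By Lemma 4,

$$\mathsf E\big\|\mathsf E(W_s\mid Z_0,\dots,Z_t)-\mathsf E(W_s\mid Z_0)\big\|_{\mathcal F}\le C(t2^{-s})^c.\tag{10}$$

Let $\mathcal G_j$ be generated by $Z_0,\dots,Z_{2^j}$ for $j\ge0$, and by $Z_0$ for $j<0$. We use the standard decomposition for mixingales [12]:

$$\Gamma^+(A)=\sum_{\ell\ge0}\sum_{s=0}^{b-1}\zeta_{s,\ell},\qquad\zeta_{s,\ell}=\mathsf E(W_s(A)\mid\mathcal G_{s+1-\ell})-\mathsf E(W_s(A)\mid\mathcal G_{s-\ell}).$$

For fixed $\ell$, the $\zeta_{s,\ell}$ are martingale differences bounded by $1$. By (10), $\mathsf E|\zeta_{s,\ell}|\le C2^{-c\ell}$. Moreover, $\zeta_{s,\ell}^2$ is at most the sum of the two conditional expectations that define $\zeta_{s,\ell}$.

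Write $g=\|\Gamma^+(A)\|_q$, so that $\|W^+(A)\|_q\le w+g$. Then (9) gives

$$\Big\|\sum_s\zeta_{s,\ell}\Big\|_q\le C\min\big(\sqrt{w+g},\ \sqrt b\,2^{-c\ell/q}\big).$$

Use $\min(x,y)\le x^{1-\gamma}y^\gamma$ and sum over $\ell$ to get $g\le C(w+g)^{(1-\gamma)/2}b^{\gamma/2}$. If $g\le w$, the claim follows at once. If $g>w$, then $g\le Cb^\gamma\le C\sqrt w\,(b/w)^\gamma$. ■

*Proof of Theorem 3:*

*Step 1.* We prove (1) by chaining with brackets, in the manner of [3]. We may take $q$ large. Let $J=\lfloor\log_2b\rfloor$ and $w_j=b2^{-j}$, so that $1\le w_J<2$. For $1\le j\le J$, cover $\mathcal F$ by at most $C2^{Cj}$ brackets of $\Lambda$-width at most $w_j$. The constant in this count does not depend on $q$.

Given $F$, let $(A_j,B_j)$ enclose it at level $j$, and put $A_0=\emptyset$. Since $W^+$ and $\Lambda$ are positive measures,

$$|\Gamma^+(F)|\le\sum_{j=1}^J\big(|\Gamma^+(A_j\setminus A_{j-1})|+|\Gamma^+(A_{j-1}\setminus A_j)|\big)+|\Gamma^+(B_J\setminus A_J)|+2.$$

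As $F$ varies, at most $C2^{Cj}$ sets occur at level $j$. They can be listed as functions of $Z_0$, lie in a fixed definable family, and have $\Lambda$-measure at most $w_{j-1}$.

The $\mathcal L^q$ norm of a maximum of $M$ variables is at most $M^{1/q}$ times the largest of their norms. So Lemma 5 with $\gamma=1/4$ gives, for large $q$,

$$\big(\mathsf E\|\Gamma^+\|_{\mathcal F}^q\big)^{1/q}\le2+C\sqrt b\sum_{j\ge1}2^{Cj/q-j/4}\le C\sqrt b.$$

The same holds for $\Gamma^-$, and (1) follows.

*Step 2.* Let $R_\pm=\max|\Gamma^\pm(G)|/\sqrt{1+\Lambda(G)}$, where $G$ runs over the ends of the brackets of level $J$. The smallest $w_j\ge\Lambda(G)$ satisfies $w_j\le2(1+\Lambda(G))$.

For each end and each $0\le j\le J$, apply Lemma 5 to the set that equals $G$ when this index is $j$ and is empty otherwise. We get

$$\|R_\pm\|_q\le C\big(b^C(J+1)\big)^{1/q}b^\gamma.$$

With $q$ large and $\gamma$ small, this gives $\mathsf ER_\pm^2\le Cb^\epsilon$.

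Now $|\Gamma^\pm(G)|\le(1+\Lambda(G)+R_\pm^2)/2$. If $(A,B)$ encloses $F$ at level $J$, then

$$W^+(F)\le W^+(B)\le\tfrac12\big(3\Lambda(F)+7+R_+^2\big),\qquad W^-(F)\ge W^-(A)\ge\tfrac12\big(\Lambda(F)-3-R_-^2\big).$$

Hence $W^+(F)-3W^-(F)\le8+R_+^2/2+3R_-^2/2$, which proves (2).

*Step 3.* For the lower bound, let $(S_k)_{k\in\mathbb Z}$ be a two-sided standard Gaussian random walk with $S_0=0$. Put

$$\Xi=\sum_{k=1}^n\frac1k\big(1_{\{S_k>0\}}-1_{\{S_{-k}>0\}}\big).$$

For $1\le j\le k$, the covariance of $1_{\{S_j>0\}}$ and $1_{\{S_k>0\}}$ is $(2\pi)^{-1}\arcsin\sqrt{j/k}$. It is nonnegative, and at least $1/8$ when $j\ge k/2$. Therefore $\mathsf E\Xi^2\ge h_n/16$.

Take $X_0$ uniform on $[0,M)$ and independent of the walk, and put $X_k=X_0+S_k\bmod M$. This chain is stationary and reversible. With probability tending to one as $M\to\infty$, we have $\Xi=(W^+-W^-)((X_0,\infty))$. Thus (1) gives $\mathsf E\Xi^4\le C\log^2n$. By Hölder's inequality,

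$$\mathsf E|\Xi|\ge(\mathsf E\Xi^2)^{3/2}(\mathsf E\Xi^4)^{-1/2}\ge c\sqrt{\log n}.$$

It remains to take $M$ large. ■

## V. Uniform consistency

We first bound the error on the training points. The argument is the classical one with Hellinger affinities [19].

**Lemma 6.** *Under the assumptions of Theorem 1, every maximum-likelihood estimator satisfies*

$$\mathsf E\sum_{t=1}^n\big(\hat p(X_t)-p_0(X_t)\big)^2\le8d\log(n^2+1)+6.$$

*Proof:* Condition on the chain. The inequalities $\theta X_t>\phi^{-1}(j/n)$, with $1\le t\le n$ and $1\le j<n$, produce at most $(n^2+1)^d$ patterns as $\theta$ varies. So the vectors $(p(X_t))_t$, $p\in P(E)$, lie in at most that many closed cubes $\prod_t[r_t,r_t+1/n]\subset[0,1]^n$. By closedness, the same is true for $p\in\bar P(E)$.

For a cube, put $\bar f_t(1)=r_t+1/n$ and $\bar f_t(0)=1-r_t$. Let $f_t$ be the probability function of $Y_t$. Then

$$\sum_y\sqrt{\bar f_t(y)f_t(y)}=1+\frac1{2n}-\frac12\sum_y\Big(\sqrt{\bar f_t(y)}-\sqrt{f_t(y)}\Big)^2\le\exp\Big(\frac1{2n}-\frac{(r_t-p_0(X_t))^2}8\Big).$$

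By independence,

$$\mathsf E\sum_{\text{cubes}}\exp\Big(\frac18\sum_t(r_t-p_0(X_t))^2\Big)\prod_t\sqrt{\frac{\bar f_t(Y_t)}{f_t(Y_t)}}\le\sqrt{\mathrm e}\,(n^2+1)^d.$$

For a cube containing $(\hat p(X_t))_t$, the product is at least $1$, since the likelihood of $\hat p$ is at least that of $p_0$. Apply Jensen's inequality. Finally, replacing $r_t$ by $\hat p(X_t)$ changes each square by at most $2/n$. ■

*Proof of Theorem 1:* Let $\mathcal F$ consist of the sets $\{\theta x>v\}\,\triangle\,\{\tilde\theta x>v\}$. This family is semialgebraic and depends only on $d$. For $p,\tilde p\in P(E)$ we have $|p-\tilde p|=\int_0^11_{F_u}\,\mathrm du$, where $F_u=\{p>u\}\,\triangle\,\{\tilde p>u\}\in\mathcal F$. Hence, for every finite signed measure $\sigma$,

$$\int|p-\tilde p|\,\mathrm d\sigma\le\sup_{F\in\mathcal F}\sigma(F).\tag{11}$$

By dominated convergence, (11) extends to $p,\tilde p\in\bar P(E)$.

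(a) Lemma 6 gives $\mathsf E\int|\hat p-p_0|\,\mathrm d\mu_n\le C\sqrt{\log n/n}$. Apply (11) with $\sigma=\mu_{n,k}-\mu_n$, and use Theorem 2.

(b) Put $e_k=|\hat p(X_{n-k})-p_0(X_{n-k})|\le1$. By Lemma 6, $\mathsf E\sum_{k=1}^ne_k^2\le K$ for an integer $K\le C\log n$. Splitting the sum at $k=K$ and using the Cauchy–Schwarz inequality, we get

$$\mathsf E\sum_{k=1}^n\frac{e_k}k\le1+\log K+\sqrt K\Big(\sum_{k>K}k^{-2}\Big)^{1/2}\le2+\log K.$$

Move the time origin to $n$ and apply (11) with $\sigma=W^+-3W^-$. By (2),

$$\sum_{k=1}^n\frac1k\,\mathsf E|\hat p(X_{n+k})-p_0(X_{n+k})|\le3(2+\log K)+C(\log n)^\epsilon.$$

Divide by $h_n$.

(c) We add one coordinate to the circle example of [15]. Let $X_t=(1,\cos T_t,\sin T_t,U_t)$, padded with zeros if $d>4$. Here $T_t$ and $U_t$ are uniform on $[0,2\pi)$ and $[0,1]$. At every step each of them is independently redrawn with probability $\lambda$, where $(1-\lambda)^m=1/2$. This chain is reversible. Take $p_0(x)=\lim_{M\to\infty}\phi(-Mx_1)$, so that all labels are $0$.

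Put $U^*=\max\{U_t\mid1\le t\le n,\ T_t=T_n\}$ and

$$\hat p(x)=\lim_{M\to\infty}\phi\big(M^3(-x_1+x_2\cos T_n+x_3\sin T_n)+M^2(x_4-U^*x_1)-Mx_1\big).$$

On the support of $X$, this function is the indicator of $\{T=T_n,\ U>U^*\}$. It vanishes on the sample and so maximizes the likelihood. Its definition does not involve $m$.

With probability at least $1/2$, the last redrawing of $U$ up to time $n$ is no later than that of $T$. In that case $U^*=U_n$ almost surely. Independently, during the next $k$ steps $U$ is redrawn and $T$ is not with probability $\rho(1-\rho)$, where $\rho=(1-\lambda)^k\in[1/4,1/2]$. Given these events, $U_{n+k}>U_n$ with probability $1/2$. The expected error is therefore at least $\frac12\cdot\frac3{16}\cdot\frac12=\frac3{64}$. ■

## VI. Discussion

Theorems 2 and 3 assume reversibility of the chain and definability of the family. Two examples show why both assumptions are present.

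Reversibility cannot be dropped, even for half-lines. Let the state be a binary word $\varepsilon_1\dots\varepsilon_j$ with $0\le j<n^2$. At each step a fair bit is appended, and the word is erased when its length reaches $n^2$. Start this chain in equilibrium and put $X=\sum_i\varepsilon_i2^{-i}$. With probability $1-O(1/n)$, no erasure occurs between times $-n$ and $n+1$.

On that event, $F=(-\infty,X_n]$ has $\mu_n(F)=1$. Whenever $t<n$ and the next bit is $0$, the predictive distribution at $Z_t$ gives $F$ mass $1/2$. Thus $\mathsf E\mu_{n,1}(F)\to3/4$. Likewise, $(-\infty,X_0]$ carries all the mass of $W^-$ but only $O(1)$ of the mass of $W^+$ on average. Both laws fail.

Definability cannot be weakened to finite VC dimension. Take a finite $n^2$-regular graph of girth greater than $4n$ [14], and let $\mathcal F$ consist of the vertex sets of its paths with at most $n$ vertices. If three vertices lie on such a path, then every such path through the outer two contains the middle one. So the VC dimension is at most $2$. This remains true for the disjoint union of these families over all $n$, which may be embedded in $\mathbb R$.

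With probability $1-O(1/n)$, the stationary simple random walk does not backtrack between times $-n$ and $n$. Then $F=\{X_1,\dots,X_n\}$ belongs to $\mathcal F$, and

$$\mu_n(F)=1,\qquad\mu_{n,1}(F)\le1/n,\qquad W^+(F)=h_n,\qquad W^-(F)=0.$$

Two questions remain open. Our exponent $c$ in Theorems 1(a) and 2 deteriorates with the complexity of the family, and we do not know its best value. Also, Theorem 1(c) uses an unfavourable choice among the maximizers of the likelihood. We do not know whether a canonical choice is uniformly consistent at the very next step.
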